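# A short proof of consistency for the spatial mode estimate of mixing functional random fields

Claude

*Autonomous unpublished manuscript*

**Abstract** Dabo-Niang et al. (2010) showed that the kernel estimate of the mode of a functional random field is consistent in probability. Their three theorems assume uniform small ball conditions, polynomial or exponential mixing, and a matching bandwidth. We prove all three by one short, self-contained argument, with no block decomposition, coupling or variance computation. The argument conditions each observation on the earlier ones in its residue class on the lattice. It also shows that their covering and local dependence assumptions can be dropped.

**Keywords** Spatial mode · Kernel density estimation · Functional data · Mixing random field · Maximal inequality

## 1 Introduction

A sequence of images of a sediment gives one curve of oxygen concentration per pixel, and nearby pixels give dependent curves. To measure the heterogeneity that a burrowing worm creates in such data, Dabo-Niang et al. (2010) compare the modal curve with the mean and median curves. The method rests on their Theorem 1, which states that the kernel mode estimate is consistent under polynomial mixing and small ball assumptions. Their Theorems 2 and 3 treat other mixing conditions. Related results can be found in Dabo-Niang and Yao (2013) and Younso (2023).

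The only proof of these theorems known to us is the original one. It cuts the lattice into the $2^N$ families of blocks of Tran (1990) and replaces the block sums by independent variables, using a coupling lemma of Carbon et al. (1997). It then bounds their variances by separating near from distant pairs of sites, and applies Bernstein's inequality. Blocks also underlie the later exponential inequalities of Valenzuela-Domínguez et al. (2017) and Krebs (2018). El Machkouri (2011) avoids blocks and coupling, but for asymptotic normality.

In this paper, we use the fact that consistency does not require a sharp variance bound. We can therefore work with single sites that are far apart. A nonnegative variable bounded by one is controlled by its conditional mean, and mixing says that this conditional mean is close to the true mean. The only dependence estimate needed concerns one site against a distant set. Beyond elementary probability, no outside result is used.

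The ingredients have precedents. Splitting a sum into classes and recombining them by convexity goes back to Hoeffding (1963). The exponential supermartingale is that of Freedman (1973), and the $L^1$ bound on conditional means is classical (McLeish 1975). The closest argument we know is that of Agarwal and Duchi (2013), who write a sum over a $\beta$- or $\phi$-mixing sequence as interleaved martingales plus a remainder. For $\alpha$-mixing sequences, Rio (2000, Theorem 6.1) has a deviation bound with a similar remainder. The use of a condition like H4 below to bound covering numbers is due to Azaïs and Fort (2013), and the passage from the density to the mode follows Parzen (1962). Our contribution is to combine these ideas into a short proof for functional fields.

Section 2 gives the setting and proves a general consistency theorem. In Sect. 3 we deduce the three original theorems from it. Section 4 compares the two proofs.

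## 2 Mode estimate for spatially dependent curves

Let $(X_{\mathbf i},\ \mathbf i\in(\mathbb N^*)^N)$ be a strictly stationary field with values in a separable semi-metric space $(\mathcal E,d)$. Thus $d$ is symmetric, vanishes on the diagonal and satisfies the triangle inequality. Open balls are written $B(x,t)$. The common law $P$ of the $X_{\mathbf i}$ has a density $f$ with respect to a reference measure, and $\omega$ is the mode of $f$ in a fixed set $\mathcal C\subset\mathcal E$.

The field is observed on a rectangle $\mathcal I_{\mathbf n}$ of $n=n_1\cdots n_N$ sites. Limits are taken as $n\to\infty$, with a bandwidth $h=h_{\mathbf n}\to0$. For a bounded measurable function $g$, we write
$$Pg=\int g\,dP,\qquad P_ng=\frac1n\sum_{\mathbf i\in\mathcal I_{\mathbf n}}g(X_{\mathbf i}).$$

Let $\psi$ be a positive increasing function with $\psi(0+)=0$, and let $K$ be a kernel. The density estimate is
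$$f_n(x)=\frac{P_nK_x}{\kappa_h},\qquad\text{where}\quad K_x(y)=K\Big(\frac{d(y,x)}h\Big),\quad \kappa_h=\int_0^1-K'(t)\,\psi(ht)\,dt .$$
The mode estimate $\hat\omega_n$ is any measurable maximizer of $f_n$ over $\mathcal C$.

### 2.1 Assumptions

We keep the labels of Dabo-Niang et al. (2010).

**H1** $K$ is continuous on $[0,\infty)$, vanishes on $[1,\infty)$, and $-\infty<\tau_1\le K'\le\tau_2<0$ on $(0,1)$.

**H3** $f$ is uniformly continuous on $\mathcal C$ and $\inf_{\mathcal C}f>0$. The diameter of $\mathcal A_\varepsilon=\{x\in\mathcal C: f(\omega)-f(x)<\varepsilon\}$ tends to $0$ as $\varepsilon\to0$.

**H4** For some $c>0$ and all small $t>0$, $\ \int_0^t\psi(z)\,dz>c\,t\,\psi(t)$.

**H5** $\displaystyle\lim_{t\to0}\ \sup_{x\in\mathcal C}\Big|\frac{P(B(x,t))}{\psi(t)}-f(x)\Big|=0.$

Their assumption H2, which covers $\mathcal C$ by $n^\beta$ very small balls for some $\beta>0$, will not be needed.

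Multiplying $K$ by a positive constant does not change $f_n$, so we take $\tau_1=-1$. Then $K$ is $1$-Lipschitz with values in $[0,1]$. We may also take $c<1$.

### 2.2 Dependency condition

For finite sets of sites $S,S'$ and events $A\in\sigma(X_{\mathbf i},\mathbf i\in S)$, $A'\in\sigma(X_{\mathbf i},\mathbf i\in S')$, we assume that
$$|\mathbf P(A\cap A')-\mathbf P(A)\mathbf P(A')|\le\chi(|S|,|S'|)\,\varphi(\operatorname{dist}(S,S')). \tag{1}$$
Here $\chi$ is nondecreasing in each variable, $\varphi$ decreases to $0$, and the distance is Euclidean. No condition is placed on the joint densities of pairs $(X_{\mathbf i},X_{\mathbf j})$.

### 2.3 A maximal inequality

**Lemma 1** *Assume (1). Let $\mathcal G$ be a finite nonempty family of measurable functions $g:\mathcal E\to[0,1]$ with $Pg\le v$. For every integer $p\ge1$ and every $\lambda\in(0,1]$,*
$$E\max_{g\in\mathcal G}|P_ng-Pg|\le\lambda v+\frac{p^N\log(2|\mathcal G|)}{\lambda n}+4|\mathcal G|\,\chi(n,1)\varphi(p).$$

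*Proof* Order the sites of $\mathcal I_{\mathbf n}$ arbitrarily, and split them into the $p^N$ residue classes modulo $p$, some of which may be empty. Let $\mathcal F_{\mathbf i}$ be generated by the observations that precede $\mathbf i$ in its own class. Their sites are at distance at least $p$ from $\mathbf i$.

For $g\in\mathcal G$, put $M_{\mathbf i}=E(g(X_{\mathbf i})\mid\mathcal F_{\mathbf i})$ and $A=\{M_{\mathbf i}>Pg\}\in\mathcal F_{\mathbf i}$. Since $M_{\mathbf i}-Pg$ is centered, (1) gives
$$E|M_{\mathbf i}-Pg|=2\operatorname{Cov}(\mathbf 1_A,g(X_{\mathbf i}))=2\int_0^1\operatorname{Cov}(\mathbf 1_A,\mathbf 1_{\{g(X_{\mathbf i})>u\}})\,du\le2\chi(n,1)\varphi(p). \tag{2}$$

For $s=\pm\lambda$, put
$$D_{\mathbf i}=s\,g(X_{\mathbf i})-(e^s-1)M_{\mathbf i},\qquad W_{g,s}=p^{-N}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}D_{\mathbf i}.$$
By convexity, $e^{sy}\le1+(e^s-1)y$ for $y\in[0,1]$. Together with $1+u\le e^u$, this gives $E(e^{D_{\mathbf i}}\mid\mathcal F_{\mathbf i})\le1$. By successive conditioning, the sum of the $D_{\mathbf i}$ over any one class has exponential moment at most $1$. As $W_{g,s}$ is the average of these $p^N$ sums, convexity gives $Ee^{W_{g,s}}\le1$. Hence, by Jensen's inequality,
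$$E\max_{g,s}W_{g,s}\le\log\sum_{g,s}Ee^{W_{g,s}}\le\log(2|\mathcal G|). \tag{3}$$

Now average over $\mathbf i$ the identity
$$s\,(g(X_{\mathbf i})-Pg)=(e^s-1-s)Pg+D_{\mathbf i}+(e^s-1)(M_{\mathbf i}-Pg).$$
Since $e^s-1-s\le\lambda^2$ and $|e^s-1|\le2\lambda$, we obtain
$$s\,(P_ng-Pg)\le\lambda^2v+\frac{p^N}{n}W_{g,s}+\frac{2\lambda}n\sum_{\mathbf i}|M_{\mathbf i}-Pg|.$$
Take the maximum over $g$ and $s$, bounding the maximum of the last term by its sum over $g$. Taking expectations, applying (2) and (3), and dividing by $\lambda$ gives the result. □

### 2.4 The consistency result

**Theorem 1** *Assume H1, H3, H4, H5 and (1). Suppose that there are integers $p=p_{\mathbf n}\ge1$ such that*
$$\frac{p^N\log(1/\psi(h))}{n\,\psi(h)}\to0\qquad\text{and}\qquad\frac{\chi(n,1)\,\varphi(p)}{\psi(h)^2}\to0. \tag{4}$$
*Then $E\sup_{\mathcal C}|f_n-f|\to0$, and $d(\hat\omega_n,\omega)\to0$ in probability.*

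*Proof* The suprema below are measurable, because $\mathcal C$ is separable and the functions involved are continuous. We take $n$ large throughout.

*The bias.* Since $K(u)=\int_0^1-K'(t)\mathbf 1_{\{u<t\}}\,dt$, we have
$$PK_x=\int_0^1-K'(t)\,P(B(x,ht))\,dt.$$
Thus $Ef_n(x)=PK_x/\kappa_h$ is a weighted average of the ratios $P(B(x,ht))/\psi(ht)$, $0<t<1$. By H5, $Ef_n\to f$ uniformly on $\mathcal C$.

*A net.* By H5 at one small value of $t$, $f$ is bounded on $\mathcal C$. Since also $\inf_{\mathcal C}f>0$, H5 provides $a,b>0$ such that
$$a\,\psi(t)\le P(B(x,t))\le b\,\psi(t)\qquad(x\in\mathcal C,\ t\text{ small}).$$
Cutting the integral in H4 at $(1-c/2)t$ gives
$$c\,\psi(t)\le\psi\big((1-c/2)t\big)+(c/2)\,\psi(t),$$
so $\psi((1-c/2)t)\ge(c/2)\psi(t)$. By iteration, $\psi(rh)/\psi(h)$ stays bounded away from $0$ and $\infty$ for each fixed $r>0$. Also $\kappa_h\ge c|\tau_2|\psi(h)$ by H1 and H4.

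Fix $\delta\in(0,1)$. If points of $\mathcal C$ are at mutual distances at least $\delta h$, the balls of radius $\delta h/2$ around them are disjoint. There are therefore at most $1/(a\psi(\delta h/2))$ such points. Let $Z$ be such a set of largest cardinality. Then $|Z|=O(1/\psi(h))$, and every $x\in\mathcal C$ satisfies $d(x,z)<\delta h$ for some $z\in Z$.

*The random term.* Let $\mathcal G$ consist of the functions $K_z$ and $I_z=\mathbf 1_{B(z,2h)}$, for $z\in Z$. They all have mean at most $v=b\,\psi(2h)$. Put $\Delta=\max_{g\in\mathcal G}|P_ng-Pg|$. If $d(x,z)<\delta h$, then $|K_x-K_z|\le\delta I_z$, so
$$|P_nK_x-PK_x|\le\Delta+\delta\,(P_nI_z+PI_z)\le2\Delta+2\delta v .$$
Lemma 1 with $\lambda=\delta$ now gives
$$E\sup_{\mathcal C}|f_n-Ef_n|\le\frac1{\kappa_h}\Big(4\delta v+\frac{2p^N\log(2|\mathcal G|)}{\delta n}+8|\mathcal G|\,\chi(n,1)\varphi(p)\Big).$$
As $|\mathcal G|=O(1/\psi(h))$ and $1/\kappa_h=O(1/\psi(h))$, the last two terms contribute $o(1)$ by (4). The ratio $v/\kappa_h$ is bounded and does not depend on $\delta$. Letting $n\to\infty$ and then $\delta\to0$, and adding the bias, we get $E\sup_{\mathcal C}|f_n-f|\to0$.

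*The mode.* Since $f_n(\hat\omega_n)\ge f_n(\omega)$, we have
$$f(\omega)-f(\hat\omega_n)\le2\sup_{\mathcal C}|f_n-f|.$$
So for each $\varepsilon>0$, with probability tending to one, both $\hat\omega_n$ and $\omega$ lie in $\mathcal A_\varepsilon$. By H3 the diameter of this set tends to $0$ with $\varepsilon$, which ends the proof. □

*Remark 1* The original H1 writes the support of $K$ as $(0,1)$, and we have used the usual convention $K(0)=K(0+)$. Setting $K(0)=0$ instead does not affect the conclusion about the mode. This change can only lower $f_n$, and almost surely it leaves $f_n(\omega)$ unchanged, because $P\{y:d(y,\omega)=0\}=0$ by H5. A maximizer of the modified estimate therefore still satisfies $f_n(\hat\omega_n)\ge f_n(\omega)$, which is all that the last step uses.

## 3 Applications to polynomial and exponential mixing

Dabo-Niang et al. (2010) consider two bounds on $\chi$, namely
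$$\chi(k,l)\le C\min(k,l) \tag{5}$$
and, for some $\tilde\beta\ge1$,
$$\chi(k,l)\le C(k+l+1)^{\tilde\beta}. \tag{6}$$
For $\beta>0$, their bandwidth conditions involve the exponents
$$\theta_1=\frac{\theta}{2N(\beta+1)-\theta},\qquad\theta_2=\frac{\theta-2N}{2N(\beta+1)-\theta},$$
$$\theta_3=\frac{\theta+N}{N(1+2\beta+2\tilde\beta)-\theta},\qquad\theta_4=\frac{\theta-N}{N(1+2\beta+2\tilde\beta)-\theta}.$$
Cases (i), (ii) and (iii) below are their Theorems 1, 2 and 3, with H2 and the local dependence condition removed. We abbreviate $\psi(h)$ to $\psi$.

**Theorem 2** *Assume H1, H3, H4, H5, (1) and $n\psi/\log n\to\infty$. Then $\hat\omega_n\to\omega$ in probability in each of the following cases.*

*(i) Condition (5) holds, $\varphi(t)\le Ct^{-\theta}$ with $\theta>2N(\beta+1)$, and $n\psi^{-\theta_1}(\log n)^{\theta_2}\to\infty$.*

*(ii) Condition (6) holds, $\varphi(t)\le Ct^{-\theta}$ with $\theta>N(1+2\beta+2\tilde\beta)$, and $n\psi^{-\theta_3}(\log n)^{\theta_4}\to\infty$.*

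*(iii) Condition (5) or (6) holds, $\varphi(t)\le Ce^{-st}$ with $s>0$, and $n\psi(\log n)^{-2N-1}\to\infty$.*

*Proof* In all three cases, take
$$m=\frac{n\psi}{\log n},\qquad p=\big\lceil(m/\log m)^{1/N}\big\rceil .$$
Eventually $1/n\le\psi\le1$ and $m\le n$. The first ratio in (4) is then at most $p^N/m$, which tends to $0$. Let $R$ denote the second ratio. In the polynomial cases we have $\varphi(p)\le Cm^{-\theta/N}(\log n)^{\theta/N}$.

(i) Raised to the positive power $\theta/N-2\beta-2$, the bandwidth condition reads
$$m^{\theta/N}n^{-2-2\beta}(\log n)^2\to\infty.$$
Since $\chi(n,1)\le C$ and $\psi^{-2}\le n^2$, we get $R=o\big(n^{-2\beta}(\log n)^{\theta/N+2}\big)$, so $R\to0$.

(ii) Raised to the positive power $\theta/N-1-2\beta-2\tilde\beta$, the bandwidth condition reads
$$m^{\theta/N}n^{-1-2\beta-2\tilde\beta}\,\psi\log n\to\infty.$$
Since $\chi(n,1)=O(n^{\tilde\beta})$ and $\psi^{-1}\le n$, we get $R=o\big(n^{-2\beta-\tilde\beta}(\log n)^{\theta/N+1}\big)$, so $R\to0$.

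(iii) Here $m/(\log n)^{2N}\to\infty$ and $p\ge m^{1/(2N)}$, so $p/\log n\to\infty$. Thus $\varphi(p)$ decays faster than every power of $n$, while $\chi(n,1)\psi^{-2}$ grows at most polynomially. Again $R\to0$.

Theorem 1 applies in each case. □

*Remark 2* Case (i) leaves room to spare. Under H1, H3, H4, H5, (1) and (5), with $\varphi(t)\le Ct^{-\theta}$ for any $\theta>0$, it suffices that
$$u=\frac{n\,\psi^{1+2N/\theta}}{\log(1/\psi)}\to\infty .$$
Indeed, for $p=\lceil u^{1/(2N)}\psi^{-2/\theta}\rceil$ the two ratios in (4) are $O(u^{-1/2})$ and $O(u^{-\theta/(2N)})$. For example, if $\psi=n^{-\gamma}$ with $\gamma>0$, this allows $\gamma<\theta/(\theta+2N)$. Case (i) requires the stronger condition $\gamma<1-2N(\beta+1)/\theta$.

## 4 Conclusion and discussion

Lemma 1 replaces the block decomposition, the coupling lemma, the variance estimate and Bernstein's inequality of the original proof. Since no variance of a sum is computed, the local dependence condition disappears. The net comes from the small ball assumptions, so H2 disappears too. The three mixing regimes then differ only in the verification of (4). The proof uses neither the shape of $\mathcal I_{\mathbf n}$ nor any stationarity beyond a common marginal law.

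The simplification has a cost if one wants more than consistency. Because of the factor $p^N$ in Lemma 1, the argument does not give the order $\sqrt{\log n/(n\psi(h))}$ that the original proof obtains for the random term as an intermediate step. We also claim no almost sure convergence. Neither is part of the three theorems proved here. Finally, H4 and H5 are inherited from the original statements and remain restrictive: as Azaïs and Fort (2013) observe, conditions of this kind give $\mathcal C$ a finite-dimensional character.
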